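# Coded Caching with Soft Cache Hits: A Tight log* Gap for Fixed Catalogues under Independent Requests and Slightly Larger Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A soft cache hit serves a request with a related content that the user accepts. Coded caching serves many requests with one transmission. When the two are combined, the server can choose every user's substitute after seeing all requests, so as to create coding opportunities. We determine how much this freedom can be worth on a shared broadcast link with $N$ users, one cache of the same size per user, equal-size contents and independent requests. Popularities and content relations are arbitrary and may differ between users.

We study a simple scheme that caches some contents locally, codes over one catalogue fixed in advance, and multicasts uncoded contents to the remaining users. Given $1+\varepsilon$ times the storage, its expected rate is within a factor $O(\varepsilon^{-3}\log^* N)$ of the information-theoretic optimum, nonlinear codes included. The iterated logarithm is necessary for the rate formula of this scheme, even with any constant factor more storage. If every list of acceptable contents fits in a cache, the factor is $O(\varepsilon^{-3})$, and the formula can be written in terms of ordinary soft cache hit ratios. The general upper bound extends to graded utilities, at the cost of a factor $O(\log^* N)$ in expected utility loss.

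## I. Introduction

An edge cache holds a tiny part of the content catalogue. Two ideas make that storage go further. (a) *Soft cache hits* [1] use the fact that a user who asks for one content will often accept a related one. (b) *Coded caching* [2] fills the caches so that one broadcast packet is useful to many users. Sermpezis et al. [1] optimize the soft cache hit ratio of uncoded systems, and name the combination with coded caching as future work.

The obvious combination is to fix a catalogue of good substitutes in advance and apply coded caching to it. A server can do much more. It can choose a substitute for one user because other active users happen to store it, and it can code over different contents in every round. Known converses for random demands [3]–[5] do not cover such schemes. They rely on the decoded contents being independent samples from a known distribution, whereas here the server selects them jointly. It is therefore unclear whether recommendation and coding must be designed together, and whether the hit ratio of [1] says anything about the best possible system.

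We answer both questions for a shared link with one cache per user, equal cache sizes, equal content sizes and independent requests. The upper bounds below allow our scheme $1+\varepsilon$ times the storage, and their constants depend only on $\varepsilon$. The contributions are as follows.

- *Fixed-catalogue schemes:* We define a simple architecture and show how to extract its parameters from an arbitrary code (Section III).
- *Short lists:* If each list of acceptable contents fits in a cache, the objective of [1] determines the optimal rate up to a constant factor (Section IV).
- *Arbitrary content relations:* In general, a fixed catalogue is within a factor $O(\log^* N)$ of the optimum. This is the main result (Section V-A).
- *Tightness:* On some instances its rate formula exceeds the optimum by a factor $\Omega(\log^* N)$, even with much more storage (Section V-B).
- *Related content delivery:* With graded utilities, a fixed catalogue matches the rate and the utility loss of any scheme, each within a factor $O(\log^* N)$ (Section VI).

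Here $\log^* y$ is the number of applications of $\log_2$ needed to bring $y$ to at most 1. It is at most 5 for $y\le 2^{65536}$. Our absolute constants are large, so the results concern orders of growth. Section VII covers earlier work and Section VIII concludes.

## II. Problem Setup

### A. Network and Caching Model

**Network Model:** A server reaches a set $\mathcal N$ of $N$ users over an error-free broadcast link.

**Content Model:** The server holds a finite set $\mathcal K$ of contents. The contents $W_n$, $n\in\mathcal K$, are independent, and each is uniform on $F$ bits. Rates and storage are measured in units of $F$ bits.

**Cache Model:** Before requests arrive, user $i$ stores an arbitrary function $Z_i$ of the contents, of size at most $C>0$.

### B. Soft Cache Hits

**Definition 1.** A *request* is a pair $(i,A)$, where $A\subseteq\mathcal K$ is the nonempty *list* of contents that user $i$ accepts. Each user makes at most one request, independently of the others. The set $\mathbf Y$ of requests made is the *profile*.

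Let $\Omega$ be the set of possible requests and $\mu(\omega)=\Pr(\omega\in\mathbf Y)$. For $D\subseteq\Omega$, the sum $\mu(D)=\sum_{\omega\in D}\mu(\omega)$ is the expected number of requests in $D$. Let $\ell$ be the largest size of a list.

The model of [1] is a special case. There user $i$ asks for content $k$ with probability $p^i_k$, and accepts each $n$ independently with probability $u^i_{kn}$, where $u^i_{kk}=1$. The probability that her list meets a set $U$ is her *soft cache hit ratio*,

$$\mathrm{SCHR}_i(U)=\sum_k p^i_k\Big(1-\prod_{n\in U}(1-u^i_{kn})\Big).\tag{1}$$

**Definition 2.** A *scheme* specifies the caches and, for each profile $Y$, a broadcast $X_Y$ of size $R(Y)$ and a content $d_i(Y)\in A$ for each $(i,A)\in Y$. The profile is known to all parties, and user $i$ must recover $W_{d_i(Y)}$ from $(X_Y,Z_i)$. The *optimal rate* $R^*(C)$ is the infimum of $\mathbb E R(\mathbf Y)$ over all $F$ and all schemes.

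*Remark:* Our converse uses only Shannon inequalities among finitely many normalized entropies. By Fano's inequality and passage to a convergent subsequence, it also covers schemes whose error probability vanishes as $F\to\infty$.

**Table I: Main Notation**

| Symbol | Meaning |
|---|---|
| $N$, $C$ | number of users, cache size |
| $\mathbf Y$, $\mu$ | random profile, request probabilities |
| $\ell$ | largest list size |
| $g=\lceil \ell/\lceil C\rceil\rceil$ | largest list size, measured in caches |
| $S$, $P_i$ | common catalogue, private set of user $i$ |
| $R^*(C)$ | optimal rate |
| $\Phi(C)$, $\Psi(C)$ | fixed-catalogue rates |
| $I+i$ | the set $I\cup\{i\}$ |

## III. Fixed-Catalogue Schemes

### A. The Scheme and Its Rate

**Definition 3.** A *plan* for cache size $C$ consists of a catalogue $S\subseteq\mathcal K$, private sets $P_i\subseteq\mathcal K$, and a number $m\ge0$, with $|P_i|+m\le C$ for all $i$. A request $(i,A)$ is a *miss* if $A\cap(S\cup P_i)=\emptyset$.

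User $i$ stores $P_i$ in full and spends storage $m$ on coded caching of $S$. Requests that meet $P_i$ are served locally, and other requests that meet $S$ are served by coded delivery. For the misses, the server broadcasts a smallest set of contents that meets all their lists.

Let $\tau(Y)$ be the least number of contents that meet every list in $Y$, and let $\mathbf Y_{\rm miss}$ be the set of misses. We use the conventions $0/0=0$ and $k/0=\infty$ for $k>0$.

**Optimization Problem 1.** Over all plans for cache size $C$, find

$$\Phi(C)=\min\Big\{\frac{|S|}{m}+\mathbb E\,\tau(\mathbf Y_{\rm miss})\Big\}.$$

A simpler variant serves each miss by unicast.

**Optimization Problem 2.** Over the same plans, find

$$\Psi(C)=\min\Big\{\frac{|S|}{m}+\mathbb E\,|\mathbf Y_{\rm miss}|\Big\}.$$

In the model of [1], the last term is $\sum_i\big(1-\mathrm{SCHR}_i(S\cup P_i)\big)$.

**Lemma 1.** $R^*(C)\le\Phi(C)\le\Psi(C)$.

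*Proof.* For $N$ users, $k$ contents and $t\in\{0,\dots,N\}$, the scheme of [2] uses storage $tk/N$ and serves any demands at rate $(N-t)/(t+1)$, for suitable $F$. With $t=\min\{N,\lfloor Nm/k\rfloor\}$, the storage is at most $m$ and the rate is at most $k/m$. Apply this to $S$, with dummy demands for users that do not need it. The second inequality follows from $\tau(Y)\le|Y|$. ∎

### B. Extracting a Plan from an Arbitrary Scheme

Fix $\varepsilon\in(0,1]$ and put $\eta=\varepsilon/6$. Fix any scheme with cache size $C$ and expected rate $\bar R$. Let $h$ denote entropy divided by $F$, and write $W_B=(W_n)_{n\in B}$ and $Z_I=(Z_i)_{i\in I}$.

A coded cache need not contain any content in recognizable form, so we first define what a group of users stores. For $I\subseteq\mathcal N$ and $\theta\in(0,1)$, let $B_\theta(I)$ be a set of largest cardinality among the maximizers of

$$\theta|B|-h(W_B\mid Z_I),\qquad B\subseteq\mathcal K.\tag{2}$$

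**Lemma 2.** For $0<\theta<\theta'<1$:

(a) $h(W_T\mid Z_I,W_{B_\theta(I)})\ge\theta|T|$ whenever $T\cap B_\theta(I)=\emptyset$;

(b) $B_\theta(I)\subseteq B_\theta(I')$ whenever $I\subseteq I'$;

(c) $|B_\theta(I)|\le |I|C/(1-\theta)$;

(d) $|B_\theta(I+i)\setminus B_{\theta'}(I)|\le C/(\theta'-\theta)$ for every user $i$.

Write $B(I)=B_\eta(I)$. Users $i_1,\dots,i_k$ of a profile $Y$ form a *chain* if the contents $d_{i_t}(Y)$ are distinct and $d_{i_t}(Y)\notin B(\{i_1,\dots,i_t\})$ for every $t$.

**Lemma 3.** Every chain in $Y$ has length at most $R(Y)/\eta$.

Lemmas 2 and 3 are proved in Appendices A and B. They imply that a few users account for everything that is decoded.

**Corollary 1.** For every profile $Y$ and every $Y'\subseteq Y$, there are a set $I$ of users of $Y'$ and a set $V$ of contents such that $|I|=|V|\le R(Y)/\eta$ and $d_i(Y)\in V\cup B(I+i)$ for every user $i$ of $Y'$.

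*Proof.* Start with $I=V=\emptyset$ and scan the users of $Y'$. Whenever $d_i(Y)\notin V\cup B(I+i)$, add $i$ to $I$ and $d_i(Y)$ to $V$. The added users form a chain. Now use Lemma 3 and Lemma 2(b). ∎

**Lemma 4.** For any $I\subseteq\mathcal N$ and $V\subseteq\mathcal K$, there is a plan for cache size $(1+\varepsilon)C$ with $S\cup P_i\supseteq V\cup B(I+i)$ for all $i$, and

$$\frac{|S|}{m}\le\frac{|I|}{3\eta^2}+\frac{|V|}{3\eta C}.$$

*Proof.* Take $S=B_{1-\eta}(I)\cup V$, $P_i=B(I+i)\setminus B_{1-\eta}(I)$ and $m=3\eta C$. Lemma 2(c) gives $|S|\le|I|C/\eta+|V|$. Lemma 2(d) gives $|P_i|\le C/(1-2\eta)\le(1+3\eta)C$, since $\eta\le1/6$. ∎

**Lemma 5.** If $\bar R<\eta/2$, then $\Psi((1+\varepsilon)C)\le2\bar R/\eta$.

*Proof.* Use Lemma 4 with $I=V=\emptyset$, and let $\alpha$ be the expected number of misses. A miss is a chain of length one, so it forces $R(\mathbf Y)\ge\eta$. By independence and Markov's inequality, $1-e^{-\alpha}\le\Pr(\text{some miss})\le\bar R/\eta<1/2$. Hence $\alpha\le2\bar R/\eta$. ∎

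For Theorems 1 and 2 we may therefore assume $\bar R\ge\eta/2$. Put

$$s=\lceil2\bar R/\eta\rceil\le4\bar R/\eta.\tag{3}$$

Call a profile *typical* if $R(Y)\le\eta s$. By Markov's inequality, $\mathbf Y$ is typical with probability at least $1/2$.

The remaining difficulty is that the set $I$ in Corollary 1 depends on the profile, while a plan must be fixed in advance.

## IV. Coded Caching with Short Lists

Short lists leave the server few choices at each step of a chain, and we can enumerate them.

**Lemma 6.** There are fixed sets $I$ and $V$, with $|I|\le s$ and $|V|\le s\lceil C\rceil$, such that

$$D=\{(i,A)\in\Omega:\ A\cap(V\cup B(I+i))=\emptyset\}$$

satisfies $\mu(D)\le2s(1+\ln 2g)$.

The proof is in Appendix C.

**Theorem 1.** In the model of Section II, for $C\ge1$ and $\varepsilon\in(0,1]$,

$$R^*((1+\varepsilon)C)\le\Psi((1+\varepsilon)C)\le c\,(\varepsilon^{-3}+\varepsilon^{-1}\ln g)\,R^*(C),$$

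where $c$ is an absolute constant. If $\ell\le C$, the factor is $c\,\varepsilon^{-3}$.

*Proof.* The first inequality is Lemma 1. For the second, apply Lemma 4 to the sets of Lemma 6. Since $|V|\le2sC$ and all misses lie in $D$,

$$\Psi((1+\varepsilon)C)\le\frac{s}{3\eta^2}+\frac{2s}{3\eta}+2s(1+\ln2g).$$

Use (3) and take the infimum over schemes. ∎

**Corollary 2.** Suppose all users have the same $p_k$ and $u_{kn}$. Let $\mathrm{SCHR}^*(x)$ be the maximum of (1) over sets of at most $x$ contents. Then

$$\Psi(C)=\min_{k\in\mathbb Z_{\ge0},\ 0\le m\le C}\Big\{\frac km+N\big(1-\mathrm{SCHR}^*(k+\lfloor C-m\rfloor)\big)\Big\}.$$

*Proof.* A plan with $|S|=k$ has $|S\cup P_i|\le k+\lfloor C-m\rfloor$. Conversely, an optimal set of at most that size can be split into a catalogue and one private set used by everyone. ∎

The function $\mathrm{SCHR}^*$ is the optimum of the single-cache problem in [1]. For identical users whose lists fit in a cache, this one curve thus determines the limits of all coded schemes, up to the factors in Theorem 1.

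## V. Coded Caching with Arbitrary Content Relations

### A. The Upper Bound

With long lists, the server can find a few contents that happen to suit the present requests and would be useless for fresh ones. Enumerating these choices is too costly. We enumerate only the set $I$, which gives a fixed $I$ that works with small probability. The next lemma converts this into a bound in expectation, apart from a fixed and small set of requests.

**Definition 4.** A *cost* is a function $f:2^\Omega\to[0,\infty)$ that is nondecreasing and satisfies $f(Y\cup Y')\le f(Y)+f(Y')$ and $f(Y)\le|Y|$.

**Lemma 7 (Localization).** Let $\mathbf Y$ be a profile of independent users, let $f$ be a cost, and let $t,L>0$. If $\Pr(f(\mathbf Y)\le t)\ge e^{-L}$, then there is a fixed set $D'\subseteq\Omega$ with

$$\mu(D')\le7L^2/t\qquad\text{and}\qquad\mathbb E f(\mathbf Y\setminus D')\le15t.$$

Because $D'$ is fixed, the requests inside it are still independent, and we can repeat the argument on them. Each round has a cost of $O(s)$ and reduces the expected number of remaining requests from $xs$ to $O(s\log^2x)$.

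**Lemma 8.** Let $(f_I)_{I\subseteq\mathcal N}$ be costs that are nonincreasing in $I$, and let $s\ge1$ be an integer. Suppose that, with probability at least $1/2$, every $Y'\subseteq\mathbf Y$ has a set $I$ of at most $s$ of its users with $f_I(Y')\le s$. If $y\ge1$ and $D\subseteq\Omega$ satisfies $\mu(D)\le100y^2s$, then some fixed $I$ satisfies

$$|I|\le s\log^*y,\qquad \mathbb E f_I(\mathbf Y\cap D)\le30s\log^*y+1600s.$$

Lemmas 7 and 8 are proved in Appendices D and E.

**Theorem 2.** In the model of Section II, for $C>0$ and $\varepsilon\in(0,1]$,

$$R^*((1+\varepsilon)C)\le\Phi((1+\varepsilon)C)\le c\,\varepsilon^{-3}\big(1+\log^*\min\{N,g\}\big)\,R^*(C),$$

where $c$ is an absolute constant.

*Proof.* The first inequality is Lemma 1. For the second, define

$$f_I(Y)=\tau\big(\{(i,A)\in Y:\ A\cap B(I+i)=\emptyset\}\big).$$

Each $f_I$ is a cost, and the family is nonincreasing in $I$ by Lemma 2(b). Corollary 1, applied to typical profiles, gives the hypothesis of Lemma 8.

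Let $y=\min\{N,g\}$. If $y=N$, put $I_0=V=\emptyset$ and $D=\Omega$. Otherwise take $I_0,V,D$ from Lemma 6. In both cases $\mu(D)\le100y^2s$, and every request $(i,A)\notin D$ meets $V\cup B(I_0+i)$. Let $I_1$ be the set given by Lemma 8 and put $I=I_0\cup I_1$.

If $C\ge1$, apply Lemma 4 to $(I,V)$, where $|V|\le2sC$. If $C<1$, then $|V|\le s$, so we apply Lemma 4 to $(I,\emptyset)$ and include $V$ in the uncoded broadcast. Either way $V$ adds at most $s/\eta$ to the rate. The remaining misses are met by $f_I(\mathbf Y\cap D)$ contents. Hence

$$\Phi((1+\varepsilon)C)\le\frac{s(1+\log^*y)}{3\eta^2}+\frac s\eta+30s\log^*y+1600s.$$

Use (3) and take the infimum over schemes. ∎

### B. The Iterated Logarithm Is Necessary

**Theorem 3.** For every integer $J\ge2$ there is an instance with $\log^*N=O(J)$ such that, for $C=8J^3$,

$$R^*(C)\le64J^4\qquad\text{and}\qquad\Phi(JC)\ge8J^5.$$

The instance belongs to the model of [1], with user-specific popularities and user-specific utilities in $\{0,1\}$.

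The proof is in Appendix F. The users form $J$ levels of rapidly increasing size. The good scheme chooses the catalogue for each level after seeing the requests of all lower levels, and this lets one batch of uncoded contents serve all levels. With a fixed catalogue, about $J$ batches are needed.

For each fixed $\varepsilon\in(0,1]$, Theorems 2 and 3 show that the worst-case ratio $\Phi((1+\varepsilon)C)/R^*(C)$, over instances with at most $N$ users, is $\Theta(\log^*N)$.

## VI. Coded Caching with Related Content Delivery

In the second model of [1], the server may deliver any content, and the user derives a utility $u^i_{kn}\le U_{\max}=u^i_{kk}$ from it. We describe this by the loss $\lambda(n)=U_{\max}-u^i_{kn}$.

**Definition 5.** A *graded request* is a pair $(i,\lambda)$, where $\lambda:\mathcal K\to[0,\infty]$ has minimum 0. Users are independent, and each has finitely many possible requests. A scheme may deliver any contents $d_i(Y)$, and its *loss* is $\sum_{(i,\lambda)\in Y}\lambda(d_i(Y))$.

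A plan is now operated as follows. The server broadcasts a set $T(Y)$ of uncoded contents, and user $i$ receives her best content in $S\cup P_i\cup T(Y)$. The rate is at most $|S|/m+|T(Y)|$.

**Theorem 4.** Under Definition 5, suppose some scheme with cache size $C$ has expected rate at most $\bar R$ and expected loss at most $\Delta$, where $0<\bar R,\Delta<\infty$. Let $\varepsilon\in(0,1]$ and $\gamma=1+\log^*N$. Then some plan for cache size $(1+\varepsilon)C$ achieves expected rate at most $c\,\varepsilon^{-3}\gamma\bar R$ and expected loss at most $c\,\gamma\Delta$, where $c$ is an absolute constant.

The proof is in Appendix G.

## VII. Related Work

**Caching and Recommendation.** The request models used here come from [1]. Later work treats the joint optimization of caches and recommendations [6] and similarity caching [7]. These works optimize what is stored or recommended, and do not bound arbitrary broadcast codes.

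**Coded Caching.** The scheme we use on $S$ is due to Maddah-Ali and Niesen [2]. Nonuniform demands were studied in [3], [4]. The closest result to ours is that of Zhang, Lin and Wang [5], who obtain order-optimal rates for any popularity distribution shared by all users. Coding over one set of popular contents and sending the rest uncoded is an idea from [4], [5]. Structured user-specific demand sets are treated in [8], [9]. In all these works a user must decode the content she names.

**Pliable Index Coding.** Brahma and Fragouli [10] let a receiver accept any message it lacks, and Song and Fragouli [11] add preferences among messages. There the side information is given, whereas we optimize it before random requests arrive. We know of no earlier order characterization of coded caching with arbitrary lists of acceptable contents.

**Proof Techniques.** Lemma 2(b) is the usual monotonicity of submodular minimizers [12]. Lemma 3 is an entropic variant of the acyclic bound for index coding [13]. The counting in Lemmas 6 and 8 follows sample compression arguments [14]. Lemma 7 uses Marton's sequential coupling [15] and is in the spirit of Talagrand's control by several points [16]; see [17] for a recent result on covering a random set by two samples. Squaring a pointwise failure probability by taking two independent copies is an idea we borrow from optimal PAC learning [18]. The feature of Lemma 7 that we need beyond concentration is that its exceptional set does not depend on the sample.

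## VIII. Conclusions

For independent requests on a shared link, and with slightly larger caches, little is lost by fixing in advance the set of contents over which to code. The loss is a constant factor when lists fit in a cache, and the soft cache hit ratio is then the right design objective. For arbitrary content relations, the worst-case gap of the fixed-catalogue rate $\Phi$ is $\Theta(\log^*N)$.

We make no claim for $\varepsilon=0$, and we give no efficient algorithm for the best plan, whose computation involves covering problems. Overlapping caches, as in femto-caching, are outside our model. It is also open whether the gap is constant for identical users with long lists.

## Appendix A: Proof of Lemma 2

Let $B=B_\theta(I)$. Comparing the values of (2) at $B$ and at $B\cup T$ gives (a). Comparing them at $B$ and at $B\setminus T$ gives

$$h(W_T\mid Z_I,W_{B\setminus T})\le\theta|T|\qquad\text{for }T\subseteq B.\tag{4}$$

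*Item (b).* Let $B'=B_\theta(I')$ and $T=B\setminus B'$. Since $B\setminus T\subseteq B'$, inequality (4) implies $h(W_T\mid Z_{I'},W_{B'})\le\theta|T|$. So $B'\cup T$ is also a maximizer for $I'$. As $B'$ has largest cardinality, $T=\emptyset$.

*Item (c).* Comparison with the empty set gives $\theta|B|\ge h(W_B\mid Z_I)\ge|B|-|I|C$.

*Item (d).* Let $B'=B_{\theta'}(I)$ and $T=B_\theta(I+i)\setminus B'$. By (a), and by (4) applied to $I+i$,

$$\theta'|T|\le h(W_T\mid Z_I,W_{B'})\le C+h(W_T\mid Z_{I+i},W_{B'})\le C+\theta|T|.\qquad∎$$

## Appendix B: Proof of Lemma 3

Let $i_1,\dots,i_k$ be a chain. For $t\le k$ put $I_t=\{i_1,\dots,i_t\}$, $B^t=B(I_t)$ and $U_t=(Z_{I_t},W_{B^t})$. Put also $B^{k+1}=\mathcal K$ and $U_{k+1}=(Z_{\mathcal N},W_{\mathcal K})$. The sets $B^t$ are nested by Lemma 2(b).

Let $T_t$ consist of the contents decoded by the chain that lie in $B^{t+1}\setminus B^t$. Since $d_{i_v}(Y)\notin B^v$, this content lies in exactly one $T_t$, and that $t$ is at least $v$. Thus $\sum_t|T_t|=k$, and $W_{T_t}$ can be decoded from $(X_Y,U_t)$. Moreover, $U_{t+1}$ includes both $U_t$ and $W_{T_t}$. By Lemma 2(a),

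$$h(X_Y\mid U_t)=h(W_{T_t}\mid U_t)+h(X_Y\mid U_t,W_{T_t})\ge\eta|T_t|+h(X_Y\mid U_{t+1}).$$

Summing over $t$ gives $R(Y)\ge h(X_Y\mid U_1)\ge\eta k$. ∎

## Appendix C: Proof of Lemma 6

Fix a partition of each possible list into $g$ numbered blocks, possibly empty, of size at most $\lceil C\rceil$.

For each $\sigma\in\{1,\dots,g\}^s$, define a scan of users $1,\dots,N$ that starts from $I=V=\emptyset$. User $i$ *triggers* if she makes a request whose list is disjoint from the current $V\cup B(I+i)$. At the $t$-th trigger, for $t\le s$, add the user to $I$ and block $\sigma_t$ of her list to $V$. Later triggers are counted but change nothing.

Let $\xi_i$ indicate that user $i$ triggers, and let $\beta_i$ be its conditional mean given the requests of earlier users. The conditional mean of $2^{-\xi_i}$ is $1-\beta_i/2\le e^{-\beta_i/2}$. Hence

$$\mathbb E\big[2^{-\sum_i\xi_i}\,e^{\sum_i\beta_i/2}\big]\le1.$$

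Put $a=2s\ln(2g)+2$. The event $\{\sum_i\xi_i\le s,\ \sum_i\beta_i\ge a\}$ has probability at most $2^se^{-a/2}$. The union of these events over all $\sigma$ has probability at most $e^{-1}<1/2$, so some typical profile $Y$ lies in none of them.

For this $Y$, choose $\sigma$ one entry at a time so that each added block contains the content $d_i(Y)$ of the triggering user. If there were $s+1$ triggers, the first $s+1$ triggering users would form a chain, contradicting Lemma 3. Therefore $\sum_i\xi_i\le s$, and so $\sum_i\beta_i<a$.

Let $(I,V)$ be the final state of this scan. It contains every earlier state. By Lemma 2(b) and independence of the users, the requests of user $i$ in $D$ have total probability at most $\beta_i$. Thus $\mu(D)<a\le2s(1+\ln2g)$. ∎

## Appendix D: Proof of Lemma 7

**The set $D'$.** Let $\pi$ be the law of $\mathbf Y$ conditioned on $f(\mathbf Y)\le t$. Its relative entropy with respect to the law of $\mathbf Y$ is at most $L$ nats.

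Reveal a sample from $\pi$ one user at a time. Call a request $\omega$ of user $i$ *suppressed* if its conditional probability under $\pi$, given users $1,\dots,i-1$, is below $\mu(\omega)/2$. Let $\nu(\omega)$ be the probability under $\pi$ that $\omega$ is suppressed.

The relative entropy of a distribution $p$ with respect to $q$ equals $\sum_xq(x)\psi(p(x)/q(x))$, where $\psi(z)=z\ln z-z+1$. We have $\psi\ge0$ everywhere, and $\psi(z)\ge\psi(1/2)>1/7$ for $z\le1/2$. Since the law of $\mathbf Y$ is a product over users, the chain rule gives

$$\sum_{\omega}\mu(\omega)\nu(\omega)\le7L.$$

Put $D'=\{\omega:\nu(\omega)>t/L\}$. Then $\mu(D')\le7L^2/t$, and

$$\sum_{\omega\notin D'}\mu(\omega)\nu(\omega)^2\le7t.\tag{5}$$

**The coupling.** Reveal two independent samples $\mathbf Y^1,\mathbf Y^2$ from $\pi$ one user at a time, and build a third profile $\mathbf Y'$ alongside them.

At user $i$, toss a fair coin to select one of the two samples, and call its outcome at $i$ the *candidate*. Let $p_i$ be the law of the candidate given everything revealed at earlier users. For a request $\omega$ of user $i$, we have $p_i(\omega)\ge\mu(\omega)/4$ unless $\omega$ is suppressed in both samples.

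Let $q_i$ give probability $\mu(\omega)/4$ to each request $\omega\notin D'$ of user $i$, and the remaining probability to making no request. Using the candidate and fresh randomness, draw the outcome of $\mathbf Y'$ at $i$ by a maximal coupling of $p_i$ and $q_i$. This leaves the joint law of $(\mathbf Y^1,\mathbf Y^2)$ unchanged. The new outcome has law $q_i$ whatever the past, so the users of $\mathbf Y'$ are independent.

The conditional probability that the new outcome is $\omega$ while the candidate is not equals $\max\{0,q_i(\omega)-p_i(\omega)\}$. This is at most $\mu(\omega)/4$, and it vanishes unless $\omega$ is suppressed in both samples. The latter event has probability $\nu(\omega)^2$. By (5),

$$\mathbb E\,|\mathbf Y'\setminus(\mathbf Y^1\cup\mathbf Y^2)|\le7t/4.$$

Since $f$ is a cost and $f(\mathbf Y^1),f(\mathbf Y^2)\le t$, we obtain $\mathbb Ef(\mathbf Y')\le2t+7t/4=15t/4$.

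Finally, split $\mathbf Y\setminus D'$ into four parts by assigning the users independently and uniformly. Each part has the law of $\mathbf Y'$, so $\mathbb Ef(\mathbf Y\setminus D')\le15t$. ∎

## Appendix E: Proof of Lemma 8

We use induction on $\log^*y$. If $y\le4$, take $I=\emptyset$. Then $\mathbb Ef_I(\mathbf Y\cap D)\le\mu(D)\le1600s$.

Let $y>4$ and $x=100y^2$. Let $q_i$ be the probability that user $i$ makes a request in $D$, so that $\sum_iq_i\le xs$. For a fixed $I$, let $\mathbf Y_{-I}$ consist of the requests in $\mathbf Y\cap D$ made by users outside $I$. It is independent of the event that all users of $I$ make requests in $D$. The hypothesis, applied to $Y'=\mathbf Y\cap D$, and a union bound give

$$\frac12\le\sum_{|I|\le s}\Big(\prod_{i\in I}q_i\Big)\Pr\big(f_I(\mathbf Y_{-I})\le s\big).$$

The weights satisfy

$$\sum_{|I|\le s}\prod_{i\in I}q_i\le\sum_{j=0}^s\frac{(xs)^j}{j!}\le(ex)^s.$$

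Also $f_I(\mathbf Y\cap D)\le f_I(\mathbf Y_{-I})+|I|$. Hence some fixed $I$ with $|I|\le s$ has

$$\Pr\big(f_I(\mathbf Y\cap D)\le2s\big)\ge\tfrac12(ex)^{-s}\ge e^{-L},\qquad L=s(2+\ln x).$$

Since $\log_2y>2$, we have $L\le5s\log_2y$.

The set $\mathbf Y\cap D$ is itself a profile of independent users. Lemma 7 with $t=2s$ gives $D'\subseteq D$ such that

$$\mu(D')\le\frac{7L^2}{2s}\le100(\log_2y)^2s,\qquad\mathbb Ef_I\big(\mathbf Y\cap(D\setminus D')\big)\le30s.$$

Apply the induction hypothesis to $D'$ with $\log_2y$ in place of $y$, and let $I'$ be the resulting set. Then $|I\cup I'|\le s\log^*y$, and

$$f_{I\cup I'}(\mathbf Y\cap D)\le f_I\big(\mathbf Y\cap(D\setminus D')\big)+f_{I'}(\mathbf Y\cap D').$$

Taking expectations completes the induction. ∎

## Appendix F: Proof of Theorem 3

Write $[n]=\{1,\dots,n\}$ and put

$$C=8J^3,\qquad r=32J^4,\qquad q=8Jr=32J^2C.$$

**Users.** We define the users $\mathcal N_j$ of *level* $j\in[J]$ together with sets $\Pi_j$ of *prefixes*. Start with $\Pi_1=[q]$, a dummy coordinate.

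Level $j$ has one *group* $(j,a,Q)$ for each *lane* $a\in[r]$ and each $Q\subseteq\Pi_j$ with $|Q|=J$. If $G_j$ is the number of these groups, each of them has $n_j=q+G_j+j+1$ users. Put

$$\Pi_{j+1}=\Pi_j\times[q]^{\mathcal N_j}.$$

Thus a prefix $v\in\Pi_j$ assigns a label $v(i)\in[q]$ to every user $i$ below level $j$. For $w\in\Pi_{J+1}$, let $w_j$ be its projection to $\Pi_j$.

**Contents.** For each $j\in[J]$ and $v\in\Pi_j$ there is a *library* of $q$ contents $(v,x)$, $x\in[q]$. For each lane $a$ and each $w\in\Pi_{J+1}$ there is a *wide* content $\langle a,w\rangle$.

**Requests.** User $i$ in group $(j,a,Q)$ draws an independent uniform label $x\in[q]$. Her list is

$$\{(v,x):v\in Q\}\ \cup\ \{\langle a,w\rangle:\ w(i)=x,\ w_j\notin Q\}.$$

The list determines the label, and a user accepts any given content under at most one label. In the terms of [1], she asks for $(v_0,x)$, for a fixed $v_0\in Q$, and has utility 1 exactly on this list.

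**Size.** Let $z=|\Pi_j|\ge q$. Then $G_j\le z2^z$ and $n_j\le3z2^z$, so $\log_2|\Pi_{j+1}|\le4z^34^z\le8^z$. It follows that $\log^*|\Pi_{j+1}|\le\log^*|\Pi_j|+3$. Since $N\le|\Pi_{J+1}|$, we get $\log^*N\le3J+\log^*q=O(J)$.

**A good scheme.** For each prefix $v$, run the placement of [2] for the library of $v$ among the users whose set $Q$ contains $v$, with storage $C/J$. Each user takes part in $J$ such placements, so her total storage is at most $C$.

Let $w\in\Pi_{J+1}$ record the actual labels, with dummy coordinate 1. Broadcast $\langle a,w\rangle$ for all $r$ lanes. A user of level $j$ is now served unless $w_j\in Q$, and in that case she accepts a content from the library of $w_j$. As in Lemma 1, coded delivery for this library has rate at most $qJ/C=32J^3$. Summing over the levels,

$$R^*(C)\le r+32J^4=64J^4.$$

**Lower bound for plans.** Fix a plan for cache size $JC$. If $|S|>J^2Cr$, then $|S|/m>Jr$ and we are done. So assume $|S|\le J^2Cr=qr/32$. We use three definitions.

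- A lane is *light* if $S$ contains at most $q/16$ of its wide contents. At least $r/2$ lanes are light.
- A prefix in $\Pi_1\cup\dots\cup\Pi_J$ is *stored* if $S$ contains more than $q/(8J)$ contents of its library. At most $Jr/4=q/32$ prefixes are stored.
- A group $(j,a,Q)$ is *clean* if $a$ is light and $Q$ contains no stored prefix.

Consider a user $i$ in a clean group of level $j$. Call a label $x$ *spoiled* for her if the corresponding list meets $S\cup P_i$, or if $x=v(i)$ for a stored prefix $v\in\Pi_{j'}$ with $j'>j$. We count in turn the wide contents in $S$, the library contents in $S$, the set $P_i$ and the stored prefixes. The number of spoiled labels is at most

$$\frac q{16}+J\cdot\frac q{8J}+JC+\frac q{32}\le\frac q4.$$

Let $\mathcal E$ be the event that, in every clean group, the users with unspoiled labels have more than $q/8$ distinct labels. If this fails in a group of level $j$, then all its unspoiled labels lie in some set of $q/8$ labels. That has probability at most $2^q(3/8)^{n_j}\le2^{-G_j-j-1}$. A union bound over the groups gives $\Pr(\mathcal E)\ge1/2$.

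We claim that $\tau(\mathbf Y_{\rm miss})\ge Jr/2$ on $\mathcal E$. Suppose instead that $T$ meets all missed lists and $|T|<Jr/2=q/16$. Then for some light lane $a$, the set $T_a$ of its wide contents in $T$ has fewer than $J$ elements.

Define the *height* of $\langle a,w\rangle$ as the largest $j\in[J]$ for which $w_j$ is stored, or 0 if there is none. Some $j\in[J]$ is not the height of any member of $T_a$. The set $\Pi_j$ has at least $q-q/32\ge J$ unstored prefixes. So we can choose a set $Q$ of $J$ unstored prefixes in $\Pi_j$ that includes every unstored $w_j$ with $\langle a,w\rangle\in T_a$.

The group $(j,a,Q)$ is clean. On $\mathcal E$, it contains a user $i$ whose label $x$ is unspoiled and is not the label of any library content in $T$. Her request is a miss, so she accepts some $\langle a,w\rangle\in T_a$. This means that $w(i)=x$ and $w_j\notin Q$.

By the choice of $Q$, the prefix $w_j$ is stored. The height $j'$ of $\langle a,w\rangle$ is therefore at least $j$, and by the choice of $j$ it exceeds $j$. But then $w_{j'}$ is stored and $w_{j'}(i)=x$, so $x$ is spoiled. This contradiction proves the claim.

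Hence $\mathbb E\,\tau(\mathbf Y_{\rm miss})\ge Jr/4=8J^5$. ∎

## Appendix G: Proof of Theorem 4

Lemmas 2–4, Corollary 1, and Lemmas 7 and 8 make no use of lists, so they apply to graded requests. Put $\kappa=\bar R/(\eta\Delta)$ and

$$f_I(Y)=\min_{T\subseteq\mathcal K}\Big\{|T|+\kappa\sum_{(i,\lambda)\in Y}\ \min_{n\in T\cup B(I+i)}\lambda(n)\Big\},\tag{6}$$

where a minimum over the empty set is $\infty$.

Each $f_I$ is a cost. It is clearly nondecreasing. Taking the union of two minimizers shows subadditivity, and taking one zero-loss content per request shows $f_I(Y)\le|Y|$. The family is nonincreasing in $I$ by Lemma 2(b).

Let

$$\rho(Y)=\frac{R(Y)}\eta+\kappa\sum_{(i,\lambda)\in Y}\lambda(d_i(Y)),\qquad\bar\rho=\frac{2\bar R}\eta=2\kappa\Delta.$$

Then $\mathbb E\rho(\mathbf Y)\le\bar\rho$. By Corollary 1, with $T=V$ in (6), every $Y'\subseteq Y$ has a set $I$ of its users with $|I|\le\rho(Y)$ and $f_I(Y')\le\rho(Y)$.

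We show that some fixed $I$ has $|I|\le4\gamma\bar\rho$ and $\mathbb Ef_I(\mathbf Y)\le6400\gamma\bar\rho$.

*Case $\bar\rho\ge1/2$.* Let $s=\lceil2\bar\rho\rceil\le4\bar\rho$. By Markov's inequality, the hypothesis of Lemma 8 holds. Apply that lemma with $D=\Omega$ and $y=N$.

*Case $\bar\rho<1/2$.* Take $I=\emptyset$. Put $\xi_i=\min\{1,\kappa\min_{n\in B(\{i\})}\lambda(n)\}$ if user $i$ makes the request $(i,\lambda)$, and $\xi_i=0$ if she makes none. Including in $T$ a zero-loss content for each user with $\xi_i=1$ shows that $f_\emptyset(\mathbf Y)\le\sum_i\xi_i$.

If $\rho(\mathbf Y)<1$, Lemma 3 gives $d_i(\mathbf Y)\in B(\{i\})$ for every requesting user, so $\sum_i\xi_i\le\rho(\mathbf Y)$. Thus for every profile

$$1-\prod_i(1-\xi_i)\le\min\Big\{1,\sum_i\xi_i\Big\}\le\rho(\mathbf Y).$$

By independence, $1-\exp(-\sum_i\mathbb E\xi_i)\le\bar\rho<1/2$. Hence $\mathbb Ef_\emptyset(\mathbf Y)\le2\bar\rho$.

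In either case, use the plan of Lemma 4 for $(I,\emptyset)$, and let $T(Y)$ attain the minimum in (6). The expected rate is at most $|I|/(3\eta^2)+\mathbb Ef_I(\mathbf Y)=O(\varepsilon^{-3}\gamma\bar R)$. The expected loss is at most $\mathbb Ef_I(\mathbf Y)/\kappa=O(\gamma\Delta)$. ∎
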